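# Nearly Tight Bounds for Exactly Learning Monotone DNF With Boundary Queries and DNF Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum, Chalasani, Goldman and Slonim learned two subclasses of monotone DNF formulas when membership queries within distance $r$ of the concept boundary may be answered "don't care". They left the general class open. We determine its complexity for exact learning with DNF hypotheses, where the cost of a learner bounds both its number of queries and its hypothesis size. For formulas with $n$ variables and at most $n^2$ terms, and $1\le r\le\sqrt n/9$, the optimal cost lies between $2^{\Omega((rn)^{1/3})}$ and $2^{O((rn)^{1/3}\log n)}$. If boundary answers may be wrong in both directions, it is $2^{\tilde\Theta(\sqrt n)}$.

For read-$k$ formulas with "don't care" answers, the cost is $n^{\Theta(kr)}$ for fixed $r$ and fixed $k\ge7$, and is polynomial for all fixed $k$ and $r$. If the oracle gives false positives instead, read-twice formulas already require cost $2^{\Omega(n^{1/3})}$ at radius one. None of our bounds uses a complexity assumption.

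## 1 Introduction

A monotone DNF formula is easy to learn from a reliable teacher [2]. The learner takes a positive example and turns off variables for as long as the example stays positive. What remains is a term. This procedure gets its information at the boundary of the concept, which is where a real teacher is least dependable.

Blum, Chalasani, Goldman and Slonim [7] modeled this difficulty by allowing "don't care" answers, or wrong answers, within distance $r$ of the boundary. They gave polynomial-time exact learning algorithms for two classes of monotone DNF formulas. The first consists of read-once formulas whose terms have at least four variables, with $r=1$. The second consists of $(r+1)$-separable $k$-term formulas, with $k$ and $r$ constant. Both algorithms use DNF hypotheses. Both interpret "don't care" as "yes", and so they also tolerate false positives. The authors asked about general monotone DNF, and about a general method for making query algorithms work in their models.

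We show how far these results can be extended. Our lower bounds apply to randomized exact learners with unlimited computing time whose hypotheses are DNF formulas. Our results are as follows.

1. For $1\le r\le\sqrt n/9$, learning monotone DNF with at most $n^2$ terms has cost $2^{\tilde\Theta((rn)^{1/3})}$ with "don't care" answers or false positives. It has cost $2^{\tilde\Theta(\sqrt n)}$ with two-sided errors (Theorems 1 and 2). Hence no general conversion of exact learners can preserve both polynomial cost and DNF hypotheses, even at radius one.

2. With "don't care" answers, read-$k$ formulas are learnable in time $(kn)^{O(kr)}$, with no condition on term size. The order of the exponent is optimal for fixed $r$ and fixed $k\ge7$ (Theorem 3). With false positives, the exponential lower bound already holds for read-twice formulas. Thus interpreting "don't care" as "yes" can turn a polynomial problem into an exponential one.

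3. With false positives, the exponent for properly learning separable $k$-term formulas must grow linearly in $k$, for $k\ge4(r+1)$. If positive counterexamples may lie in the boundary region, the exponent $O(rk)$ of [7] is optimal (Theorem 4).

## 2 Definitions

### 2.1 Formulas and Boundaries

We identify an example with the set of variables it sets to 1, and a monotone term with its set of variables. Juxtaposition denotes union, so $bW$ is the term $\{b\}\cup W$. A *$k$-term* formula has at most $k$ terms. In a *read-$k$* formula, each variable occurs in at most $k$ terms. A formula is *$\ell$-separable* if $|t\setminus t'|\ge\ell$ for all distinct terms $t,t'$.

Fix a monotone DNF formula $f$ and an integer radius $r\ge1$. An example $x$ is *near* a term $t$ if $|t\setminus x|\le r$. It is a *clear negative* if it is near no term of $f$. It is a *clear positive* if $f(x\setminus S)=1$ whenever $|S|\le r$. Equivalently, no set of at most $r$ variables meets all the terms that $x$ satisfies. The examples that are not clear form the boundary region of [7].

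### 2.2 Learning Models

We use the three membership oracles of [7]. Each may give any legal answer.

- In the *incomplete boundary query* (IBQ) model, "yes" and "no" must be correct. "Don't care" is legal on the boundary region.
- In the *false-positive* model, "no" must be correct. "Yes" is legal on any example near a term.
- In the *unreliable boundary query* (UBQ) model, "yes" and "no" need only be correct on clear examples.

A learner for a later model in this list also works in an earlier one, if it reads "don't care" as "yes".

An equivalence query returns a clear example on which the hypothesis errs, and *succeeds* if there is none. The learner knows $r$, and its final hypothesis counts as a query. It *learns with $T$ queries* if, for every target and all legal oracles, it succeeds within $T$ queries of both kinds with probability at least $1/2$. It has *cost* at most $T$ if, in addition, its hypotheses are DNF formulas, not necessarily monotone, with at most $T$ terms.

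We use the following Chernoff bound: a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

## 3 Related Work

Monotone DNF remains learnable when answers are omitted at random [6, 9]. It also remains learnable under adversarial omissions or errors if the running time may depend polynomially on their number [5]. Neither result covers a boundary region, which is structured and may be exponentially large.

The closest lower bounds concern learners with no membership queries. Angluin [3] introduced approximate fingerprints to show that monotone DNF is not learnable from polynomially many equivalence queries with polynomial-size DNF hypotheses. Hellerstein, Kletenik, Sellie and Servedio [10] showed that polynomial-size DNF can be learned from equivalence queries with DNF hypotheses in time $2^{\tilde O(\sqrt n)}$, and that this is essentially optimal. Our Lemma 1 is the standard fingerprint adversary, extended to membership queries (compare [11]). The new ingredient is a family of targets for which the boundary answers can be fixed in advance.

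Our algorithm for general formulas intersects counterexamples and tests the result, as the Horn algorithm of Angluin, Frazier and Pitt [4] does. It balances a few large steps against exhaustive search over small ones, in the spirit of the $2^{\tilde O(\sqrt n)}$ algorithms [1, 8, 10].

Some restriction on hypotheses is necessary for our lower bounds. The halving algorithm [13] needs only polynomially many unrestricted equivalence queries. Also, Klivans and Servedio [12] learn polynomial-size DNF in time $2^{\tilde O(n^{1/3})}$ without membership queries, using polynomial threshold functions.

## 4 Learning General Monotone DNF Formulas

The hard targets have three layers of terms. The first layer is hidden and accounts for the positive counterexamples. The second is also hidden. Its terms are near almost any query that could satisfy the first layer, so the oracle need not reveal whether the first layer is satisfied. The third layer is public and shields the second in the same way.

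**Theorem 1** *Let $n$ be sufficiently large and $1\le r\le\sqrt n/9$.*

*(a) In the false-positive model, learning read-twice monotone DNF has cost $2^{\Omega((rn)^{1/3})}$.*

*(b) In the IBQ model, learning $n^2$-term monotone DNF has cost $2^{\Omega((rn)^{1/3})}$.*

*(c) In the UBQ model, learning $n^2$-term monotone DNF has cost $2^{\Omega(\sqrt n)}$.*

The algorithm of [10] matches (c) up to logarithmic factors in the exponent, since a clear counterexample is also an ordinary one. Theorem 2 will match (a) and (b).

The theorem covers nearly all nontrivial radii. Suppose that an $m$-term formula has a clear negative, so that every term has more than $r$ variables. If $r\ge\sqrt{n\ln m}$, then $r$ random variables meet all the terms with positive probability. There is then no clear positive, and a constant hypothesis succeeds.

### 4.1 The Adversary

**Lemma 1** *Let $f$ be a random monotone DNF formula. Fix, independently of $f$, an answer $\alpha(x)$ for each example $x$ and a distribution $\pi$ on examples. Suppose that $f$ lies in a class $\mathcal C$ with probability at least $1-\eta$, and that:*

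*(A) for each $x$, the answer $\alpha(x)$ is legal with probability at least $1-\eta$;*

*(B) every example in the support of $\pi$ is always a clear positive;*

*(C) each $y$ with $\pi\{x:x\supseteq y\}\ge1/H$ is a clear negative with probability at least $1-\eta$.*

*Then learning $\mathcal C$ with DNF hypotheses of at most $H$ terms takes at least $1/(4\eta)$ queries.*

**Proof:** We describe a script that does not depend on $f$. It answers membership queries by $\alpha$. If a hypothesis rejects an example in the support of $\pi$, the script returns that example. Otherwise some term of the hypothesis accepts $\pi$-mass at least $1/H$, and the script returns the set $y$ of unnegated variables of that term. The hypothesis accepts $y$, and (C) applies to $y$.

Let $1\le T<1/(4\eta)$. Once the learner's coins are fixed, so are its first $T$ queries against the script. With probability at least $1-(T+1)\eta>1/2$, we have $f\in\mathcal C$ and all $T$ responses are legal. By averaging, there is a fixed $f\in\mathcal C$ for which all $T$ responses are legal with probability greater than $1/2$ over the coins. Oracles for this $f$ that follow the script whenever it is legal defeat the learner. □

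### 4.2 The Lower Bounds

For an integer $\lambda\ge\max(r,2)$, put
$$q=3\lambda,\qquad L=3\lambda^2,\qquad Q=\lfloor L/r\rfloor+1.$$
Then $q\le Q\le4\lambda^2/r$. We use three kinds of variables:

- a set $X$ of $N=16\lambda Q$ variables, divided into equal rows $X_1,\dots,X_\lambda$;
- *control variables*, namely a variable $b_j$ and a set $C_j$ of $r$ variables for each $j\le Q$;
- *guard variables* $a_1,\dots,a_\lambda$ and $e_1,\dots,e_{r-1}$.

There are at most $(64+8+2)\lambda^3/r$ variables in all. We take $\lambda=\lfloor(rn/74)^{1/3}\rfloor$, which is at least $r$ because $r\le\sqrt n/9$. Here and below, surplus variables are left unused.

Choose independent random partitions $A_1,\dots,A_q$ and $W_1,\dots,W_Q$ of $X$. In each partition, every variable picks its part uniformly and independently. Define the read-twice formula
$$F=\bigvee_{i\le q}A_i\ \vee\ \bigvee_{j\le Q}b_jW_j\ \vee\ \bigvee_{j\le Q}b_jC_j.$$
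Call $x$ *shielded* if $|X\setminus x|\le L$ or $x$ contains some $b_j$. This notion does not depend on the partitions.

**Lemma 2** *A shielded example is always near a term of $F$. A fixed unshielded example satisfies $F$ with probability at most $qe^{-\lambda}$.*

**Proof:** If $b_j\in x$, then $x$ is near $b_jC_j$. If $|X\setminus x|\le L<rQ$, then $x$ misses at most $r-1$ variables of some $W_j$, so it is near $b_jW_j$.

An unshielded example can satisfy only terms $A_i$. It satisfies each with probability at most $(1-1/q)^L\le e^{-\lambda}$. □

Let $\pi$ be the following distribution. All guard variables are 1 and all control variables are 0. In each row, independently, one uniformly chosen variable is 0 and the others are 1.

**Lemma 3** *The formula $F$ and the distribution $\pi$ satisfy (B) and (C), with $H=2^\lambda$ and $\eta=(q+Q)e^{-\lambda}$.*

**Proof:** Take an example in the support and delete at most $r$ variables. The result misses at most $\lambda+r<q$ variables of $X$, so it contains some $A_i$. This proves (B).

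Suppose $\pi\{x:x\supseteq y\}\ge2^{-\lambda}$. Then $y$ contains no control variable, so it misses all $r+1$ variables of each $b_jC_j$. Let $u_i$ be the fraction of row $i$ outside $y$. We have $\prod_i u_i\ge2^{-\lambda}$, and the inequality of arithmetic and geometric means gives $|X\setminus y|\ge N/2$.

The number of variables that $y$ misses in any given $A_i$ or $W_j$ is therefore binomial with mean at least $N/(2Q)=8\lambda$. It is at most $r$ with probability at most $e^{-\lambda}$. A union bound proves (C). □

These lemmas suffice for false positives. An IBQ oracle gives more information, since it must say "yes" on every clear positive and may never say it on a negative example. To control this information we use the public formula
$$G=e_1\vee\dots\vee e_{r-1}\ \vee\ \bigvee_{i\le\lambda}\ \bigvee_{v\in X_i}\Big(\{a_l:l\ne i\}\cup(X_i\setminus\{v\})\Big).$$
Call $x$ *regular* if it misses at most one variable in each row. A regular example is shielded, and always contains some $A_i$.

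**Lemma 4** *Every clear positive of $G$ is regular. Every example in the support of $\pi$ is a clear positive of $G$.*

**Proof:** If $x$ misses two variables of row $i$, it satisfies none of the terms belonging to that row. The terms of all other rows contain $a_i$. Deleting $a_i,e_1,\dots,e_{r-1}$ therefore makes $G$ false.

Now take $x$ in the support, which satisfies one term for each row, and delete at most $r$ variables. If some $e_g$ remains, then $G$ is still true. Otherwise at most one further variable was deleted. If that variable is $a_i$, the term for row $i$ survives. In every other case, the term for any untouched row survives. □

**Proof of Theorem 1:** Take $H$ and $\eta$ from Lemma 3. Since $\eta\le7\lambda^2e^{-\lambda}$, we have $1/(4\eta)\ge2^\lambda$ for large $n$. In each case, Lemma 1 will therefore give cost at least $2^\lambda$.

(a) The target is $F$. Answer "yes" on shielded examples and "no" on the others. Lemma 2 gives (A), and Lemma 3 gives (B) and (C).

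(b) The target is $f=G\wedge F$. Its terms are the unions of a term of $G$ with a term of $F$, and there are $(N+r-1)(q+2Q)\le n^2$ of them. An example is a clear positive of $f$ exactly when it is a clear positive of both factors. Thus Lemmas 3 and 4 give (B). A clear negative of $F$ is a clear negative of $f$, which gives (C). For (A), answer as follows.

*Case 1.* If $G(x)=0$ or $x$ is unshielded, answer "no". By Lemma 2, this is correct with probability at least $1-\eta$.

*Case 2.* If $G(x)=1$ and $x$ is regular, answer "yes". This is always correct.

*Case 3.* Otherwise answer "don't care". Here $x$ satisfies a term of $G$ and is near a term of $F$, so it is near a term of $f$. It is not regular, so by Lemma 4 it is not a clear positive. The answer is always legal.

(c) Omit the control variables and the sets $W_j$, and give each row $16q$ variables. At most $50\lambda^2$ variables are now needed, so we take $\lambda=\lfloor\sqrt{n/50}\rfloor\ge r$. The target is $G\wedge(A_1\vee\dots\vee A_q)$, which has at most $n^2$ terms. Conditions (B) and (C) hold as before, with $\eta=qe^{-\lambda}$, because $|X|/(2q)=8\lambda$.

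Answer "yes" if $x$ is regular and $G(x)=1$, and "no" otherwise. Every "yes" is correct. By Lemma 4, no clear positive receives "no". Thus all answers are legal. □

*Remark.* For $r=1$, part (a) also holds for read-thrice formulas whose terms have at least four variables, the size condition used in [7]. Fix disjoint pairs $D_1,\dots,D_Q\subseteq X$, force $D_j\subseteq W_j$, and replace $b_jC_j$ by $b_jC_jD_j$. In the definition of shielding, replace $b_j$ by $b_jD_j$. Lemma 2 holds with the same proof. The means in Lemma 3 are at least $8\lambda-2$, and the same Chernoff bound shows that all terms have size at least four except with probability $O(\eta)$. So $\eta$ grows only by a constant factor.

### 4.3 A Matching Algorithm

Put $\lambda=\lceil(rn)^{1/3}\rceil$ and $J=\lfloor n/\lambda^2\rfloor+1$. The algorithm keeps a *pool* of positive counterexamples and a list of *stored sets*, both initially empty. A *candidate* is any term
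$$(y_1\cap\dots\cap y_a\cap x_1\cap\dots\cap x_b)\setminus S,$$
where the $y_i$ are stored sets, the $x_i$ are in the pool, $0\le a<J$, $0\le b<\lambda$, and $|S|\le\lambda$. An empty intersection is the set of all variables. The algorithm repeats the following steps.

1. Make an equivalence query with the disjunction of all candidates that no earlier negative counterexample satisfies.
2. If a positive counterexample is returned, add it to the pool. Make a membership query on the intersection of every $\lambda$ members of the pool. If some answer is "yes", store one such intersection and empty the pool.

**Theorem 2** *For $1\le r\le\sqrt n$, this algorithm exactly learns $m$-term monotone DNF in the false-positive model, and hence in the IBQ model, in time $(mn)^{O((rn)^{1/3})}$. Its hypotheses are monotone DNF formulas.*

A *core* is a set obtained by deleting at most $r$ variables from a target term. There are at most $M=m(n+1)^r$ cores. Every stored set contains a core, and no negative counterexample does. In particular, Step 1 never excludes a candidate that contains a core.

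**Lemma 5** *No core is contained in $J$ entries of the list of stored sets.*

**Proof:** Suppose that the core $u$ is. List the $J\lambda$ counterexamples that formed these entries, in order of arrival, as $x_1,\dots,x_{J\lambda}$. Let $z_i$ be the intersection of the first $i$ of them. Every $z_i$ contains $u$.

When $x_{i+1}$ was returned, $z_i$ was an intersection of fewer than $J$ stored sets and fewer than $\lambda$ members of the pool. If $|z_i\setminus z_{i+1}|\le\lambda$, then $z_{i+1}$ was a candidate at that time. Since it contains $u$, it was in the hypothesis. The hypothesis would then have accepted $x_{i+1}$, a contradiction.

Each of the $J\lambda$ steps therefore removes more than $\lambda$ variables. This is impossible because $J\lambda^2>n$. □

**Proof of Theorem 2:** Among any $m\lambda$ positive examples, some $\lambda$ satisfy a common term, and their intersection must receive "yes". So the pool never exceeds $m\lambda$ members. By Lemma 5, at most $MJ$ sets are stored. Hence there are at most $(MJ+1)m\lambda$ positive counterexamples.

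At any time, the number of candidates is at most
$$(MJ+1)^J(m\lambda+1)^\lambda(n+1)^\lambda=(mn)^{O(rJ+\lambda)}.$$
This also bounds the number of membership queries in one execution of Step 2. Between positive counterexamples the candidates do not change, and each negative counterexample excludes at least one more. Finally, $r\le\lambda$ gives $rJ\le rn/\lambda^2+r\le2\lambda$. The time bound follows. □

## 5 Learning Subclasses of Monotone DNF Formulas

In the lower bounds of this section, $k$ and $r$ are fixed and $n$ tends to infinity. Constants hidden in exponents are absolute, while other constants may depend on $k$ and $r$. We call a probability *negligible* if it is at most $\exp(-n^{\Omega(1)})$.

### 5.1 Learning Read-$k$ Monotone DNF Formulas

By Theorem 1(a), an efficient learner for read-twice formulas must distinguish "don't care" from "yes". The following algorithm uses "yes" answers and negative counterexamples to maintain lower bounds on the number of terms that an example satisfies.

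First try the constant hypothesis 1, so that we may assume the target has no empty term. Put $K=k(r+1)$. Keep a table of examples $w$, initially empty, each with a counter $\beta(w)$. Define $z(w)$ by deleting from $w$ every variable $v$ such that $w\setminus\{v\}$ is in the table and $\beta(w\setminus\{v\})\ge\beta(w)$. The hypothesis is the disjunction of the terms $z(w)$ with $\beta(w)\ge1$. Counterexamples are processed as follows.

1. Given a positive counterexample $x$, form a chain from $x$ to $\emptyset$ by deleting one variable at a time. For each $y$ on the chain and each $S$ with $|S|\le K$, enter $y\setminus S$ in the table if it is new. Its counter starts at 1 if a membership query returns "yes", and at 0 otherwise.
2. Given a negative counterexample, choose a hypothesis term $z(w)$ that it satisfies, and increase $\beta(w)$ by one.

**Theorem 3** *In the IBQ model:*

*(a) For all $k,r\ge1$, this algorithm exactly learns read-$k$ monotone DNF in time $(kn)^{O(kr)}$.*

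*(b) For fixed $k\ge7$ and $r\ge1$, learning read-$k$ monotone DNF has cost $n^{\Omega(kr)}$.*

Let $s(w)$ be the number of target terms that $w$ satisfies.

**Lemma 6** *At all times, $\beta(w)\le s(w)$ for every $w$ in the table.*

**Proof:** The inequality holds on entry, because "yes" is always correct. Suppose that $\beta(w)=s(w)\ge1$. Each variable $v$ deleted in forming $z(w)$ has $s(w\setminus\{v\})\ge\beta(w\setminus\{v\})\ge s(w)$, so it lies in no term satisfied by $w$. Thus $z(w)$ is positive. No negative counterexample contains it, and $\beta(w)$ is not increased. □

**Lemma 7** *Every positive counterexample $x$ contains a union $u$ of at most $K$ target terms such that all later hypotheses accept every superset of $u$.*

**Proof:** Let $y$ be the last clear positive on the chain from $x$, and let $y\setminus\{v\}$ be its successor. Some set of at most $r$ variables meets all the terms satisfied by the successor. Together with $v$, it meets all the terms satisfied by $y$. Since the target is read-$k$, we get $s(y)\le K$.

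Let $u$ be the union of the terms satisfied by $y$. Every example between $u$ and $y$ satisfies exactly these terms. It is therefore a clear positive and must receive "yes".

At any later time, define
$$d_j=\min\{\beta(y\setminus S):S\subseteq y\setminus u,\ |S|\le j\},\qquad 0\le j\le K.$$
By Lemma 6, $K\ge d_0\ge\dots\ge d_K\ge1$. So $d_j=d_{j+1}$ for some $j<K$. Let $w$ attain $d_j$. For every $v'\in w\setminus u$, the example $w\setminus\{v'\}$ is in the table, and its counter is at least $d_{j+1}=\beta(w)$. Hence the hypothesis term $z(w)$ is contained in $u$. □

**Proof of Theorem 3(a):** The target has at most $kn$ terms. The sets $u$ of Lemma 7 are distinct for different positive counterexamples, so there are at most $(kn+1)^K$ positive counterexamples. Each adds at most $(n+1)^{K+1}$ entries to the table. By Lemma 6, each entry accounts for at most $kn$ negative counterexamples. □

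**Proof of Theorem 3(b):** Put $q=\lfloor(k-1)/3\rfloor\ge2$ and $\rho=\lceil r/2\rceil$. We use guards $a_1,\dots,a_{r+\rho}$ and, for each $i\le r$, control variables $b_i$ and $C_i$ with $|C_i|=r$. The other $N=n-O(1)$ variables form $X$. Let $\theta=N^{1/5}$.

Each variable of $X$ makes three choices, all choices being independent. The index $j$ ranges over $1,\dots,q$.

- It joins one uniformly chosen set $A_{ij}$, where $i\le r+\rho$.
- It joins at most one set $M_{ij}$, where $i\le r$, each with probability $\theta^{-2}$.
- It joins at most one set $W_{ij}$, where $i\le r$, each with probability $\theta^{-4}$.

The target has the terms
$$a_iA_{ij},\qquad a_iM_{ij},\qquad a_ib_iW_{ij},\qquad a_ib_iC_i.$$
No variable occurs more than $3q+1\le k$ times.

We first verify (A). For a query $x$, let $Z=X\setminus x$. Let $g$ be the number of guards in $x$, and let $I=\{i\le r:a_i\in x\}$. A union bound over subsets of $Z$ gives two estimates:

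- If $|Z|\le\theta$, then $Z$ has at least $\rho q$ elements in $\bigcup M_{ij}$ with probability at most $(rq/\theta)^{\rho q}$.
- If $|Z|\le\theta^3$, then $Z$ has at least $rq$ elements in $\bigcup W_{ij}$ with probability at most $(rq/\theta)^{rq}$.

Also, except with negligible probability, $Z$ meets every $A_{ij}$ if $|Z|>\theta$, and meets every $M_{ij}$ if $|Z|>\theta^3$. The exceptional events have total probability $O(\theta^{-\rho q})$. Outside them, the following answers are legal.

*Case 1.* If $|Z|\le\theta$ and $g>r$, answer "yes". Here $|I|\ge r+1-\rho\ge\rho$, so $Z$ avoids some $M_{ij}$ with $i\in I$.

*Case 2.* If $|Z|\le\theta$ and $g\le r$, answer "don't care". Deleting the guards makes $x$ negative. On the other hand, $Z$ avoids some $M_{ij}$, so $x$ is near $a_iM_{ij}$.

*Case 3.* Suppose $|Z|>\theta$ and some $i\in I$ satisfies either $b_i\in x$ or $|Z|\le\theta^3$. Answer "don't care". No $A_{ij}$ is contained in $x$, so deleting $a_1,\dots,a_r$ makes $x$ negative. If $b_i\in x$, then $x$ is near $a_ib_iC_i$. If $|Z|\le\theta^3$, then $|Z\cap W_{ij}|\le r-1$ for some $j$, and $x$ is near $a_ib_iW_{ij}$.

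*Case 4.* Otherwise answer "no". The example contains no $A_{ij}$ and no pair $a_ib_i$. Moreover, $I=\emptyset$ or $|Z|>\theta^3$, so it contains no $a_iM_{ij}$.

Let $\ell=\rho q-1$. Under $\pi$, the zeros are the control variables together with $\ell$ independent uniform elements of $X$. Take an example in the support, and delete $d\le r$ guards and at most $r-d$ other variables. There remain $(r+\rho-d)q$ disjoint sets $A_{ij}$ whose guards are present. The number of zeros in $X$ is at most $\ell+r-d<(r+\rho-d)q$. Some term therefore survives, which proves (B).

Put $H=N^{\ell/10}$. If $\pi\{x:x\supseteq y\}\ge1/H$, then $y$ contains no control variable and $|X\setminus y|\ge N^{9/10}$. So $y$ misses at least $r+1$ variables of each $a_ib_iC_i$. The number of variables it misses in each random set is binomial with mean at least $N^{1/10}$. Thus (C) holds with negligible error.

Lemma 1 now applies with $\eta=O(N^{-\rho q/5})$. For large $n$, the cost is at least $N^{\ell/10}$. Since $\ell\ge rq/4$ and $q\ge k/5$, this is $n^{\Omega(kr)}$. □

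### 5.2 Learning Separable $k$-Term Monotone DNF Formulas

Theorem 3 of [7] learns $(r+1)$-separable $k$-term monotone DNF in the false-positive model with $O(n^{3rk+3r+k})$ queries and $k$-term hypotheses. Its proof needs a positive counterexample only to satisfy a new term. It therefore also covers the variant in which any misclassified positive example may be returned as a counterexample.

**Theorem 4** *Fix $r\ge1$ and $k$. Consider learning $(r+1)$-separable $k$-term monotone DNF in the false-positive model with $k$-term DNF hypotheses.*

*(a) If $k\ge4$ and positive counterexamples need not be clear, then $n^{\Omega(rk)}$ queries are necessary.*

*(b) If $k\ge4(r+1)$, then $n^{\Omega(k)}$ queries are necessary even when all counterexamples are clear.*

**Proof:** (a) In this variant, Lemma 1 holds with "positive" in place of "clear positive" in (B). Let $q=\lfloor k/2\rfloor-1$ and $\rho=\lceil r/2\rceil$. Take disjoint sets $X,Y_1,\dots,Y_q$ of $N=\Theta(n)$ variables each, and let $Y=\bigcup_jY_j$. Take two further disjoint sets $B$ and $C$, of sizes $\rho$ and $r+1-\rho$.

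Split $X$ uniformly at random into $A_1$ and $A_2$. Independently choose $W_1,\dots,W_q\subseteq X$ and $R\subseteq Y$, including each element independently with probability $N^{-1/2}$. The target has the $2q+2\le k$ terms
$$YA_i\ \ (i=1,2),\qquad B(Y\setminus R)W_j\ \ (j\le q),\qquad BCY_j\ \ (j\le q).$$
The difference of any two of these terms, in either order, contains one of the sets
$$BC,\quad Y_j,\quad A_i,\quad R\cap Y_j,\quad W_j\setminus A_i,\quad W_j\setminus W_{j'}\ (j\ne j').$$
The first two have at least $r+1$ elements. The others have binomial size with mean $\Omega(\sqrt N)$. So the target is $(r+1)$-separable except with negligible probability. We answer a query $x$ as follows.

*Case 1.* If $B\subseteq x$ and $x$ misses fewer than $\rho$ variables of some $Y_j$, answer "yes". The example is near $BCY_j$.

*Case 2.* If $Y\subseteq x$ and $|X\setminus x|\le N^{1/4}$, answer "yes". The example is near some $B(Y\setminus R)W_j$ unless it misses at least $r+1-\rho\ge\rho$ variables of every $W_j$. That event has probability at most $N^{-\rho q/4}$.

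*Case 3.* Otherwise answer "no". No term $BCY_j$ is satisfied, and a term $YA_i$ is satisfied with negligible probability. A term $B(Y\setminus R)W_j$ requires $B\subseteq x$. In that event $x$ misses at least $\rho q$ variables of $Y$, and all of them must lie in $R$. This has probability at most $N^{-\rho q/2}$.

Under $\pi$, the zeros are $B$, $C$ and one uniform variable of $X$. Such an example always satisfies $YA_1$ or $YA_2$. Put $H=N^{1/4}$, which exceeds $k$ for large $n$. If $\pi\{x:x\supseteq y\}\ge1/H$, then $y$ misses all of $BC$ and at least $N^{3/4}$ variables of $X$. In each $A_i$ and $W_j$, it misses at least $N^{1/4}$ variables in expectation. So it is a clear negative except with negligible probability.

Lemma 1 gives a lower bound of $\Omega(N^{rq/8})$ queries. Since $q\ge k/6$, this proves (a).

(b) Take the disjunction of $r+1$ independent copies of this target on disjoint variables, now with $q=\lfloor k/(2r+2)\rfloor-1\ge k/(12r)$. It has at most $k$ terms. If each copy is $(r+1)$-separable, then every term has at least $r+1$ variables, and the disjunction is $(r+1)$-separable too.

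Answer "yes" if the rule for some copy does, and "no" otherwise. This is legal whenever the answers for all copies are legal. Let $\pi$ be the product of the distributions for the copies. An example in its support satisfies $r+1$ disjoint terms, so it is a clear positive. If $\pi\{x:x\supseteq y\}\ge1/H$, the same inequality holds in each copy, which gives (C). The error $\eta$ grows by a factor of at most $r+1$. Lemma 1 again gives $\Omega(N^{rq/8})$ queries, which is $n^{\Omega(k)}$. □

## 6 Concluding Remarks

For exact learning of polynomial-size monotone DNF with DNF hypotheses, the teacher's behavior at distance one from the boundary determines the cost. It is polynomial if the answers there are correct. It is $2^{\tilde\Theta(n^{1/3})}$ if they may be withheld. It is $2^{\tilde\Theta(\sqrt n)}$, as with no membership queries at all, if they may be wrong in either direction.

Several questions remain. A factor of $\log n$ separates the exponents in Theorems 1 and 2. For separable formulas, we have not determined the dependence on $r$ when all counterexamples are clear, and Theorem 4 does not apply to the IBQ model. Finally, our lower bounds do not address PAC learning or hypothesis classes other than DNF.

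## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.*, 74(1), 2008.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4), 1988.

[3] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5, 1990.

[4] D. Angluin, M. Frazier, and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9, 1992.

[5] D. Angluin, M. Kriķis, R. Sloan, and G. Turán. Malicious omissions and errors in answers to membership queries. *Machine Learning*, 28, 1997.

[6] D. Angluin and D. Slonim. Randomly fallible teachers: Learning monotone DNF with an incomplete membership oracle. *Machine Learning*, 14(1), 1994.

[7] A. Blum, P. Chalasani, S. Goldman, and D. Slonim. Learning with unreliable boundary queries. *J. Comput. Syst. Sci.*, 56(2), 1998. Preliminary version in COLT 1995.

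[8] N. Bshouty. A subexponential exact learning algorithm for DNF using equivalence queries. ECCC TR95-060, 1995.

[9] N. Bshouty and N. Eiron. Learning monotone DNF from a teacher that almost does not answer membership queries. *J. Mach. Learn. Res.*, 3, 2002.

[10] L. Hellerstein, D. Kletenik, L. Sellie, and R. Servedio. Tight bounds on proper equivalence query learning of DNF. In *Proc. COLT*, 2012. arXiv:1111.1124.

[11] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *J. ACM*, 43(5), 1996.

[12] A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *J. Comput. Syst. Sci.*, 68(2), 2004.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.
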